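\documentclass[final,3p,onecolumn,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mean}[1]{\left\langle #1 \right\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\tw}{t_{\mathrm{w}}}
\newcommand{\Ti}{T_{\mathrm{i}}}

\begin{document}

\begin{frontmatter}

\title{Reachable cooling curves and the size of the Mpemba effect in randomly kicked granular gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How far a hot granular gas can overtake a colder one depends on the states that the driving is able to prepare. We study this question for the full, spatially homogeneous Boltzmann equation of smooth inelastic hard spheres, in any dimension $d\geq2$ and for any restitution coefficient $0\leq\alpha<1$. The driving is an arbitrary isotropic additive noise (white noise, discrete kicks, or any mixture) of time-dependent intensity. Velocity distributions are assumed even, and fourth moments finite. We prove an explicit formula for the temperature that holds for all times, initial states and protocols, up to factors depending only on $\alpha$ and $d$. It gives, to the same accuracy, the deepest temperature inversion that each driving mechanism can prepare. Maximised over the initial temperatures, this inversion is comparable to the inverse of the fraction of the power supplied by white noise. It is therefore unbounded exactly when the noise has no Gaussian part. In the limit of low initial temperature at fixed time, we determine the reachable normalised cooling curves exactly. A single final pulse is then the optimal preparation, and every noise other than pure white noise can produce arbitrarily many crossings. Finally, there is an exponent $1<p<2$ such that, for $d=3$, isotropic samples whose $p$-th velocity moment is carried by increasingly fast grains cool freely along one master curve. That moment, and not the temperature, is all that the curve retains of the preparation.
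\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In the Mpemba effect, the hotter of two samples of the same system becomes the colder one during their relaxation~\cite{mpemba}. The effect can be defined through a distance between probability distributions~\cite{luraz} or through the crossing of two temperature curves. The second, kinetic, definition is the natural one for granular gases, where Lasanta \emph{et al.}~\cite{lasanta} predicted crossings between samples with different velocity distribution functions (VDFs).

The kinetic effect needs non-stationary initial states, and these have to be produced by some earlier protocol. Preparation has recently been included in the description, both in Pontus--Mpemba protocols~\cite{nava} and in time-delayed cooling laws~\cite{santos}. For the granular gas, R\'ios-Monje \emph{et al.}~\cite{source} posed it as a control problem for the intensity of a white-noise thermostat. In the first Sonine approximation, they found that the excess kurtosis stays between zero and its value in the homogeneous cooling state, which limits the attainable effect. They pointed out that the limit belongs to that particular thermostat, and asked how other ways of injecting energy change the reachable states and the largest Mpemba effect.

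A truncated Sonine expansion cannot answer this question, because the relevant states may be very far from Gaussian. The rigorous results known to us do not answer it either. Haff's law $T\sim t^{-2}$~\cite{haff} has been proved under integrability or entropy assumptions, with constants that depend on the initial VDF~\cite{mm06,alonsolods}, and that dependence is precisely what the Mpemba effect measures. Steady states and their stability have been studied for white noise of constant intensity~\cite{gpv,mm09}, stability being proved there for weak inelasticity.

The aim of this work is to answer the question for every isotropic additive noise with finite fourth moment, using the full homogeneous Boltzmann equation at arbitrary inelasticity. Theorem~\ref{th:formula} expresses the temperature in terms of the initial VDF and the driving history, up to factors that depend on neither. Theorem~\ref{th:mpemba} deduces the maximal Mpemba effect of each mechanism, again up to such factors. Two further theorems are asymptotically exact. Theorem~\ref{th:reachable} identifies all reachable cooling curves at low temperature. Theorem~\ref{th:master} gives a master curve for strongly non-Gaussian isotropic samples in three dimensions.

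The physical ingredient is the energy cascade of Ben-Naim, Machta and co-workers~\cite{bm,bmm,kang}. A fast grain that hits a slow one leaves two fast grains, which repeat the process. These authors derived a linear equation for the tail of the VDF, found its power-law solution, and obtained scaling laws for driven and decaying cascades by heuristic arguments and simulations. The linear cascade is a self-similar fragmentation process, whose asymptotics are due to Filippov~\cite{filippov} and to Bertoin and Gnedin~\cite{bg}. We use these results as they stand. What we add is control of the nonlinear equation. We show that it follows the cascade until the typical grain has had time to collide, and that beyond that time the temperature forgets the past up to a bounded factor.

The paper is arranged as follows. Section~\ref{sec:model} presents the equation, the drivings and the cascade. The temperature formula is obtained in Section~\ref{sec:formula} and applied to the preparation problem in Section~\ref{sec:optimal}. Section~\ref{sec:master} concerns the master curve, and Section~\ref{sec:discussion} discusses the scope of the results. The longer proofs are in the appendices.

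\section{The Model}
\label{sec:model}

\subsection{Collisions and driving}

We consider a homogeneous gas of smooth hard spheres of unit mass in dimension $d\geq2$, with restitution coefficient $0\leq\alpha<1$. Put $\beta=(1+\alpha)/2$. A collision with unit normal $\bm n$ and relative velocity $\bm g=\bm v-\bm v_*$ gives
\begin{equation}
\bm v'=\bm v-\beta(\bm g\cdot\bm n)\bm n,\qquad \bm v_*'=\bm v_*+\beta(\bm g\cdot\bm n)\bm n .
\end{equation}
The VDF is a probability measure $f_t$, with averages $\mean{\cdot}_t$. Writing $v=|\bm v|$, we define the moments, the temperature and the excess kurtosis by
\begin{equation}
m_q=\mean{v^q},\qquad T=\frac{m_2}{d},\qquad a_2=\frac{d}{d+2}\frac{m_4}{m_2^2}-1 .
\end{equation}
The Boltzmann equation in weak form is
\begin{align}
\frac{\dd}{\dd t}\mean{\varphi}&=\frac12\iint B[\varphi]\,f_t(\dd\bm v)f_t(\dd\bm v_*)+\chi(t)\mean{\calA_t\varphi},\label{eq:boltzmann}\\
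B[\varphi](\bm v,\bm v_*)&=\kappa_d\int|\bm g\cdot\bm n|\left[\varphi(\bm v')+\varphi(\bm v_*')-\varphi(\bm v)-\varphi(\bm v_*)\right]\dd\bm n .
\end{align}
Integrals over unit vectors are normalised. The unit of time is fixed by $\kappa_d\int|\bm g\cdot\bm n|\,\dd\bm n=|\bm g|$, so that $T^{-1/2}$ is the order of the mean free time in a Maxwellian state.

The driving adds independent isotropic increments to the velocities:
\begin{equation}\label{eq:noise}
\calA_t\varphi(\bm v)=d\int_{[0,\infty)}\varpi_t(\dd\ell)\int\frac{\varphi(\bm v+\ell\bm\omega)-\varphi(\bm v)}{\ell^2}\,\dd\bm\omega .
\end{equation}
At $\ell=0$ the inner integral means $\Delta\varphi/(2d)$. The intensity $\chi(t)\geq0$ is the rate at which the noise raises the temperature. The probability measure $\varpi_t$, which we call the \emph{mechanism}, gives the fraction of the power delivered by kicks of size $\ell$. By the L\'evy--Khintchine formula, Eq.~\eqref{eq:noise} covers every isotropic L\'evy noise of finite variance. The stochastic thermostat of Refs.~\cite{vne,source} is $\varpi=\delta_0$.

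We assume that $\chi(t)$ and $\varpi_t$ are measurable in $t$, and that $\chi$ and $\int\ell^2\varpi_t(\dd\ell)$ are locally bounded. A \emph{solution} is a weakly continuous family $f_t$, invariant under $\bm v\to-\bm v$, with $m_4$ locally bounded, that satisfies Eq.~\eqref{eq:boltzmann} for all $\varphi\in C^2$ with bounded second derivatives. Every even initial VDF with finite $m_4$ has a solution---see \ref{app:existence}. The results below hold for every solution, and no smoothness is needed.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and $d$, and $X\asymp Y$ means $cY\leq X\leq CY$. In particular, they do not depend on the fourth moments assumed finite above.

\subsection{The cascade}

A grain of speed $v$ that hits a grain at rest leaves two grains, with speeds $x_1v$ and $x_2v$, where
\begin{equation}
x_1^2=1-\beta(2-\beta)\xi,\qquad x_2^2=\beta^2\xi .
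\end{equation}
Here $\xi=(\bm v\cdot\bm n)^2/v^2$ has density $\frac{d-1}{2}(1-\xi)^{(d-3)/2}$ on $(0,1)$. Let $\nu$ be the sum of the laws of $x_1$ and $x_2$. For radial $\varphi$ with $\varphi(0)=0$,
\begin{equation}\label{eq:C}
B[\varphi](\bm v,\bm 0)=\calC\varphi(v)\equiv v\left[\int\varphi(xv)\,\nu(\dd x)-\varphi(v)\right].
\end{equation}
Thus $\calC v^q=-\psi(q)v^{q+1}$, where $\psi(q)=1-\int x^q\nu(\dd x)$ is strictly increasing. Momentum conservation gives $x_1+x_2>1$ for $0<\xi<1$, so $\psi(1)<0$. On the other hand, $\psi(2)=(1-\alpha^2)/(d+1)>0$. There is therefore a unique exponent
\begin{equation}
p\in(1,2)\quad\text{with}\quad\psi(p)=0 .
\end{equation}
The tail exponent of Refs.~\cite{bm,bmm} is $d+1+p$. For $d=3$ the equation for $p$ is
\begin{equation}
\frac{p+2}{2}=\beta^p+\frac{1-(1-\beta)^{p+2}}{\beta(2-\beta)},
\end{equation}
which gives $p\approx1.23$, $1.44$ and $1.83$ for $\alpha=0$, $0.5$ and $0.9$.

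Define
\begin{equation}\label{eq:U}
U(z)=\sum_{k\geq0}\frac{(-z)^k}{k!}\prod_{j=0}^{k-1}\psi(2+j),\qquad u_\tau(\bm v)=\frac{v^2}{d}\,U(v\tau).
\end{equation}
Comparing coefficients shows that $\partial_\tau u_\tau=\calC u_\tau$, and $\mean{u_0}=T$. So $U(v\tau)$ is the mean fraction of the energy of a grain of speed $v$ that survives after a time $\tau$ in a medium at rest. The measure $\nu$ is finite and absolutely continuous, so Theorem~3 of Ref.~\cite{bg} applies. It states that
\begin{equation}\label{eq:Uasym}
\lim_{z\to\infty}z^{2-p}U(z)=c_*\equiv\frac{\Gamma(2-p)}{\psi'(p)}\prod_{j\geq0}\frac{\psi(2+j)}{\psi(p+1+j)}\in(0,\infty).
\end{equation}

A mechanism will enter our results only through its \emph{memory kernel}
\begin{equation}\label{eq:K}
K(\tau)=\int U(\ell\tau)\,\varpi(\dd\ell).
\end{equation}
We write $K_t$ for the kernel of $\varpi_t$. As shown in \ref{app:U}, $U$ and $K$ are completely monotone, $U(z)\asymp(1+z)^{p-2}$, and
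\begin{equation}\label{eq:Kprop}
K(0)=1,\quad K(\infty)=\varpi(\{0\}),\quad K(t+r)\geq K(t)K(r),\quad \tau^2K(\tau)\leq CL^2K(L)\ \text{ for }\tau\leq L .
\end{equation}
For white noise, $K\equiv1$.

\section{The temperature under an arbitrary protocol}
\label{sec:formula}

For $s\leq t$, let
\begin{equation}\label{eq:Phi}
S(s,t)=\int_s^t\chi(r)K_r(t-r)\,\dd r,\qquad \Phi(s,t)=\mean{u_{t-s}}_s+S(s,t).
\end{equation}
The quantity $\Phi(s,t)$ would be the temperature at time $t$ if every grain present at time $s$, and every later kick, started an independent cascade. The next lemma compares it with the true temperature. It is proved in \ref{app:lemma}.

\begin{lemma}\label{lem:main}
There is $\eta>0$, depending only on $\alpha$ and $d$, such that every solution satisfies the following for all $s<t$.
\begin{itemize}
\item[(a)] If $(t-s)^2\Phi(s,t)\leq\eta$, then $|T(t)-\Phi(s,t)|\leq C(t-s)\Phi(s,t)^{3/2}\leq\Phi(s,t)/2$.
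\item[(b)] $T(t)\geq c\min\{\Phi(s,t),(t-s)^{-2}\}$.
\item[(c)] $T(t)\leq C\left[(t-s)^{-2}+S(s,t)\right]$.
\end{itemize}
\end{lemma}

The bound in (c) does not involve the state at time $s$. It also counts only the surviving energy $S$, which may be an arbitrarily small part of the injected energy.

\begin{theorem}\label{th:formula}
For every solution and every $t>0$,
\begin{equation}\label{eq:formula}
T(t)\asymp\Psi(t)\equiv\min\left\{\Phi(0,t),\ \inf_{0\leq s<t}\left[\frac{1}{(t-s)^2}+S(s,t)\right]\right\}.
\end{equation}
Moreover, if $t^2T(t)\leq c$ or $t^2\Phi(0,t)\leq c$, then
\begin{equation}\label{eq:sharp}
|T(t)-\Phi(0,t)|\leq Ct\,\Phi(0,t)^{3/2}\leq\Phi(0,t)/2 .
\end{equation}
\end{theorem}

\begin{proof}
By (c), $T(t)$ is at most $C$ times the infimum. If $t^2\Phi(0,t)\leq\eta$, then $T(t)\leq2\Phi(0,t)$ by (a). Otherwise (c) gives $T(t)\leq C[t^{-2}+S(0,t)]\leq C\Phi(0,t)$. Hence $T\leq C\Psi$.

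For the lower bound, suppose first that $t^2S(0,t)\geq1$, and choose $s$ with $(t-s)^2S(s,t)=1$. Then $\Psi(t)\leq2(t-s)^{-2}$, while (b) gives $T(t)\geq c(t-s)^{-2}$. If instead $t^2S(0,t)<1$, then $\Psi(t)\leq\min\{\Phi(0,t),2t^{-2}\}$, and we apply (b) with $s=0$.

Finally, (b) shows that a small enough value of $t^2T(t)$ forces $t^2\Phi(0,t)\leq\eta$. Equation~\eqref{eq:sharp} is then (a).
\end{proof}

In free cooling, $\chi=0$, the theorem reads
\begin{equation}\label{eq:free}
T(t)\asymp T_{\rm free}(t)\equiv\min\left\{\mean{u_t}_0,\,t^{-2}\right\}\asymp\min\left\{\int\frac{v^2f_0(\dd\bm v)}{(1+vt)^{2-p}},\ \frac1{t^2}\right\}.
\end{equation}
For a general protocol, let $T_{\rm bath}(t)$ be the value of $\Psi(t)$ for a gas initially at rest. The infimum in Eq.~\eqref{eq:formula} lies between $t^{-2}$ and $t^{-2}+S(0,t)$. It follows that $\max\{T_{\rm free},T_{\rm bath}\}\leq\Psi\leq T_{\rm free}+T_{\rm bath}$, and so
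\begin{equation}\label{eq:superposition}
T(t)\asymp T_{\rm free}(t)+T_{\rm bath}(t).
\end{equation}
The first term depends only on the initial VDF, and the second only on the driving. One consequence concerns Pontus--Mpemba protocols. Whatever the initial state, no detour through additive heating can bring the temperature below a fixed multiple of its free-cooling value at the same time.

For a steady state with constant $\chi>0$ and $\varpi$, letting $t\to\infty$ gives $T\asymp\inf_{L>0}[L^{-2}+\chi\int_0^LK(\tau)\,\dd\tau]$. This is $T\asymp\chi^{2/3}$ for white noise. For kicks of one size $\ell$ and $\chi\leq\ell^3$, it is $T\asymp\ell^2(\chi/\ell^3)^{2/(p+1)}$. This proves, for hard spheres, the scaling relation proposed in Eq.~(28) of Ref.~\cite{bmm}.

\section{Optimal preparation with a given mechanism}
\label{sec:optimal}

We now fix a mechanism $\varpi$ and use $\chi(t)$ as the control during an aging stage $[-\tw,0]$, with $\tw\geq0$. The aging stage starts either from a Maxwellian of any temperature $\Ti\geq0$ or from a steady state of the same mechanism. In the second case we extend the solution backwards in time and put $\tw=\infty$. The states obtained at time $0$ are called \emph{reachable}. No common upper bound is imposed on the protocols, as in the ideal-bounds case of Ref.~\cite{source}.

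Some constructions below start from rest, $\Ti=0$. This is only a convenience, since any sample becomes arbitrarily cold if left alone, and its contribution to $\Phi$ is at most its temperature.

\subsection{The deepest inversion}

Take two reachable samples with temperatures $T_A\geq T_B>0$ at time $0$. Let them then evolve under any common driving, which may be absent or may use another mechanism. We measure the Mpemba effect by
\begin{equation}
\calM(T_A,T_B)=\sup\frac{T_B(t)}{T_A(t)},
\end{equation}
where the supremum runs over both preparations, the common driving and $t\geq0$.

\begin{theorem}\label{th:mpemba}
A reachable state of temperature $T_0>0$ cools freely within the bounds
\begin{equation}\label{eq:band}
c\min\left\{T_0K(t),\,t^{-2}\right\}\leq T(t)\leq C\min\left\{T_0,\,t^{-2}\right\}.
\end{equation}
Up to constant factors and for all $t$ at once, the lower bound is attained by one short pulse applied to a gas at rest, and the upper bound by a Maxwellian. Furthermore,
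\begin{equation}\label{eq:M}
\calM(T_A,T_B)\asymp\max\left\{1,\ \frac{T_B}{T_A\,K(T_B^{-1/2})}\right\},\qquad
\sup_{T_A\geq T_B>0}\calM(T_A,T_B)\asymp\frac{1}{\varpi(\{0\})} .
\end{equation}
The constants do not depend on $\varpi$. In particular, the Mpemba effect is unbounded if and only if the noise has no Gaussian part.
\end{theorem}

\begin{proof}
The upper bound in Eq.~\eqref{eq:band} follows from Eq.~\eqref{eq:free} and $U\leq1$. For a Maxwellian of temperature $\Ti$, the speeds between $\Ti^{1/2}$ and $2\Ti^{1/2}$ give
\begin{equation}\label{eq:maxw}
\mean{u_\tau}\geq c\,\Ti\left(1+\tau\Ti^{1/2}\right)^{p-2}\geq c\min\{\Ti,\tau^{-2}\},
\end{equation}
so a Maxwellian attains it.

For the lower bound, let $L=(2C/T_0)^{1/2}$, with the constant $C$ of Lemma~\ref{lem:main}(c). By Eq.~\eqref{eq:Kprop}, $S(s,t)\geq K(t)S(s,0)$ for $s\leq0\leq t$. If $\tw\geq L$, then (c) gives $S(-L,0)\geq cT_0$, and so $\Phi(-L,t)\geq cT_0K(t)$. If $\tw<L$, then Theorem~\ref{th:formula} gives $T_0\leq C[\Ti+S(-\tw,0)]$. Together with Eq.~\eqref{eq:maxw}, this yields
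\[
\Phi(-\tw,t)\geq c\min\{T_0K(t),(L+t)^{-2}\}.
\]
In both cases (b) gives $T(t)\geq c\min\{T_0K(t),(L+t)^{-2}\}$. Since $(L+t)^{-2}\geq c\min\{T_0,t^{-2}\}$ and $K\leq1$, the lower bound follows.

Next, heat a gas at rest with a constant intensity $\chi$. By Eq.~\eqref{eq:sharp}, its temperature after a time $2T_0/\chi$ tends to $2T_0$ as $\chi\to\infty$. For large $\chi$ we can therefore stop the pulse at temperature exactly $T_0$, after a time $h\leq2T_0/\chi$. Then $\Phi(-h,t)\leq2T_0K(t)$, and Theorem~\ref{th:formula} shows that the lower bound is attained.

By Eqs.~\eqref{eq:superposition} and \eqref{eq:band}, any common driving gives
\[
\frac{T_B(t)}{T_A(t)}\leq C\max\left\{1,\ \frac{\min\{T_B,t^{-2}\}}{T_AK(t)}\right\}.
\]
The kernel $K$ is non-increasing, and $t^2K(t)$ is increasing up to a constant factor. Hence the last fraction is largest, up to a constant, at $t=T_B^{-1/2}$. Conversely, let $A$ be prepared by a pulse, let $B$ be Maxwellian, and let both cool freely. Their ratio is at least $cT_B/[T_AK(T_B^{-1/2})]$ at that time, and at least $c$ as $t\to\infty$. This proves the first formula in Eq.~\eqref{eq:M}. The second follows from $\inf K=\varpi(\{0\})$.
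\end{proof}

For kicks of one size $\ell$, Eq.~\eqref{eq:M} says that a deep inversion can be prepared exactly when
\begin{equation}\label{eq:threshold}
\frac{T_A}{T_B}\ll\left(1+\frac{\ell^2}{T_B}\right)^{1-p/2}.
\end{equation}
Thus arbitrarily small kicks allow an arbitrarily large effect in a gas that is cold enough.

\subsection{Bound in terms of the excess kurtosis}

Equation~\eqref{eq:free} makes no reference to the way the initial state was produced. It therefore also limits preparations by shear, vibrating walls or any other means, provided that the resulting state is homogeneous and even.

\begin{corollary}\label{cor:kurtosis}
Let $a\geq0$. In the definition of $\calM$, let $B$ be any even state of temperature $T_B$ with finite $m_4$, and $A$ any even state of temperature $T_A\geq T_B$ with $a_2\leq a$. Then
\begin{equation}
\calM\asymp\max\left\{1,\ (1+a)^{1-p/2}\,(T_B/T_A)^{p/2}\right\}.
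\end{equation}
\end{corollary}

\begin{proof}
Put $\ell^2=(d+2)(1+a)T_A$. For sample $A$ we have $m_3/m_2\leq(m_4/m_2)^{1/2}\leq\ell$. Since $U$ is convex and decreasing, Jensen's inequality for the probability measure $v^2f_0/m_2$ gives
\begin{equation}\label{eq:jensen}
\mean{u_t}_0\geq T_A\,U(\ell t).
\end{equation}
Equality holds, with $a_2=a$, when a fraction $d\,T_A/\ell^2$ of the grains has speed $\ell$ and the rest are at rest. The last step of the previous proof now applies with $K(t)=U(\ell t)$. As $\ell^2\geq T_B$, we have $K(T_B^{-1/2})\asymp(\ell^2/T_B)^{p/2-1}$.
\end{proof}

The temperature ratio that can be deeply inverted thus grows as $(1+a)^{(2-p)/p}$, which is slower than linear in the kurtosis.

\subsection{The exact reachable set at low temperature}

When the temperature tends to zero with the mechanism fixed, the undetermined constants disappear. For $t\geq0$ let
\begin{equation}
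k(t,r)=\frac{K(t+r)}{K(r)}\quad(0\leq r<\infty),\qquad k(t,\infty)=1 .
\end{equation}
This function is continuous in $r\in[0,\infty]$, by Eq.~\eqref{eq:slow} below.

\begin{theorem}\label{th:reachable}
Let $T_j(t)$ be free cooling curves of reachable states, with $0<T_j(0)\to0$. Along a subsequence, there is a probability measure $\rho$ on $[0,\infty]$ such that
\begin{equation}\label{eq:mixture}
\frac{T_j(t)}{T_j(0)}\longrightarrow\int_{[0,\infty]}k(t,r)\,\rho(\dd r)\qquad\text{for every }t\geq0 .
\end{equation}
Conversely, every probability measure $\rho$ arises in this way. Each limit curve lies between $K(t)$ and $1$. If $\varpi\neq\delta_0$, it equals $K(t)$ at some $t>0$ only for $\rho=\delta_0$, which corresponds to a single pulse at the end of the aging stage.
\end{theorem}

\begin{proof}
Put $\theta_j=T_j(0)$ and $L_j=\min\{\tw,\theta_j^{-1/4}\}$, where $\tw$ and $\Ti$ may depend on $j$. For fixed $t\geq0$, $(L_j+t)^2T_j(t)\leq(L_j+t)^2\theta_j\to0$. Equation~\eqref{eq:sharp}, with the time origin at $-L_j$, gives
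\begin{equation}\label{eq:linrep}
T_j(t)=[1+o(1)]\left[\mean{u_{L_j+t}}_{-L_j}+\int_0^{L_j}\chi_j(-r)K(t+r)\,\dd r\right].
\end{equation}

The first term in the bracket is $1+o(1)$ times its value at $t=0$. If $L_j=\theta_j^{-1/4}$, this follows from Eq.~\eqref{eq:slow}. If $L_j=\tw$, the state at time $-L_j$ is Maxwellian. Lemma~\ref{lem:main}(b) and Eq.~\eqref{eq:maxw} then give $\theta_j\geq c\min\{\Ti,L_j^{-2}\}$, so that $\Ti\leq C\theta_j$ for large $j$. Since $1-z\leq U(z)\leq1$, the term equals $[1+o(1)]\Ti$ for each fixed $t$.

It follows that $T_j(t)/\theta_j=[1+o(1)]\int k(t,r)\rho_j(\dd r)$, where $\rho_j$ is the probability measure proportional to
\[
\chi_j(-r)K(r)\bm 1_{[0,L_j]}(r)\,\dd r+\mean{u_{L_j}}_{-L_j}\delta_\infty .
\]
Compactness of $[0,\infty]$ gives Eq.~\eqref{eq:mixture}.

For the converse, suppose that $\rho$ has a bounded density with bounded support. Start from rest, and take $\chi(-r)=\theta\rho(r)/K(r)$. By Eq.~\eqref{eq:sharp}, $T(t)/\theta\to\int k(t,r)\rho(\dd r)$ as $\theta\to0$, locally uniformly in $t$. Such measures are weakly dense, so a diagonal argument gives every $\rho$.

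Finally, $K(t)\leq k(t,r)\leq1$ by Eq.~\eqref{eq:Kprop}. If $\varpi\neq\delta_0$, the first inequality is strict for $t>0$ and $0<r\leq\infty$---see \ref{app:U}.
\end{proof}

The measure $\rho$ is the distribution of the age of the energy present at time $0$. The youngest energy is dissipated fastest, which is why the final pulse is optimal.

\begin{corollary}\label{cor:crossing}
Let both samples cool freely.
\begin{itemize}
\item[(i)] Fix $\Lambda>1$, and let $t_\times$ be the infimum of the crossing times over reachable pairs with $T_A=\Lambda T_B$. As $T_B\to0$, $t_\times$ tends to the root of $K(t)=1/\Lambda$ if $\Lambda\varpi(\{0\})<1$, and to infinity otherwise.
\item[(ii)] Let $\varpi\neq\delta_0$ and $0=t_0<t_1<\dots<t_n$. There are two reachable samples whose temperature curves cross in each interval $(t_{i-1},t_i)$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Suppose that $\Lambda K(t)>1$. By Theorem~\ref{th:reachable}, every reachable hot sample has $T_A(t)>T_B(0)$ once $T_B$ is small enough. Both curves decrease, so they have not crossed by time $t$. If $\Lambda K(t)<1$, prepare $A$ by a pulse of vanishing duration and let $B$ be Maxwellian. Then $T_A(t)/T_B(t)\to\Lambda K(t)<1$. It remains to note that $K$ decreases strictly to $\varpi(\{0\})$, unless $K\equiv1$.

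(ii) The kernel $K$ is the Laplace transform of a probability measure with infinite support---see \ref{app:U}. A non-zero exponential sum has finitely many real zeros, so the matrix $K(t_i+t_j)$ is positive definite. Solve $\sum_jK(t_i+t_j)b_j=(-1)^i$. Starting from rest, apply short pulses just before the times $-t_j$, with areas $\theta\max\{b_j,0\}$ for $A$ and $\theta\max\{-b_j,0\}$ for $B$. By Eq.~\eqref{eq:sharp}, $[T_A(t_i)-T_B(t_i)]/\theta\to(-1)^i$ as $\theta$ and the pulse durations tend to zero.
\end{proof}

These results also show that a large kurtosis does not imply a large effect. Let $0<\varpi(\{0\})<1$. After a vanishingly short pulse, $\mean{u_t}_0/T(0)\to K(t)<1$ as $T(0)\to0$. By Eq.~\eqref{eq:jensen}, this forces $a_2\to\infty$. The reachable kurtosis is thus unbounded, although $\calM$ is bounded by Theorem~\ref{th:mpemba}.

\section{A master cooling curve}
\label{sec:master}

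Theorem~\ref{th:reachable} describes times much shorter than $T^{-1/2}$. The deepest inversions occur later, when the cascades overlap and the dynamics is fully nonlinear. In three dimensions there is an exact statement for this regime too.

\begin{theorem}\label{th:master}
Let $d=3$ and $\chi=0$. There is a continuous non-increasing function $\Theta$ on $(0,\infty)$, depending only on $\alpha$, with the following property. Consider a sequence of isotropic solutions whose initial states satisfy
\begin{equation}\label{eq:escape}
\mean{v^p}_0\to\mu\in(0,\infty),\qquad \mean{v^p\bm 1_{\{v\leq V\}}}_0\to0\quad\text{for every }V<\infty .
\end{equation}
Then, locally uniformly in $t>0$,
\begin{equation}\label{eq:master}
T(t)\longrightarrow\mu^{2/p}\,\Theta\bigl(\mu^{1/p}t\bigr).
\end{equation}
Moreover, $\Theta(t)\asymp\min\{t^{p-2},t^{-2}\}$, and $\Theta(t)=\frac13c_*t^{p-2}\,[1+O(t^{p/2})]$ as $t\to0$.
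\end{theorem}

The proof is given in \ref{app:master}. As an example, give the speed $\ell$ to a fraction $\mu\ell^{-p}$ of the grains and leave the others at rest. The initial temperature $\mu\ell^{2-p}/3$ diverges as $\ell\to\infty$, yet the cooling curve converges. Two such samples with the same $\mu$ can start at any temperature ratio and follow the same limiting curve. If the hotter one has the smaller $\mu$, then in the limit it is already the colder one at every sufficiently small $t>0$.

\section{Discussion}
\label{sec:discussion}

We have found how the limits on the kinetic Mpemba effect depend on the driving, for isotropic additive noise in the homogeneous Boltzmann equation. Up to constant factors, a mechanism acts only through its kernel $K$. For white noise the kernel is constant and the effect is bounded. This confirms the qualitative conclusion of Ref.~\cite{source} for every restitution coefficient, without a closure approximation. The bound survives as long as a fixed fraction of the power is Gaussian, and it fails when there is no Gaussian part.

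The results also identify the variable that stores the memory of the preparation. Close to a Maxwellian, the excess kurtosis is the usual choice. Far from it, the kurtosis gives only an upper bound on the effect, and the relaxation is set by the averages $\mean{u_t}_0$. Under the conditions of Theorem~\ref{th:master}, these reduce to the single moment $m_p$, whose order is lower than that of the energy.

The constants in Theorems~\ref{th:formula} and \ref{th:mpemba} have not been computed, and they are not uniform as $\alpha\to1$. These theorems decide when a deep inversion is possible. They do not decide whether the shallow crossings produced by white noise occur, and they do not exclude shallow crossings at late times. Homogeneity and molecular chaos are assumed throughout, so a finite sample must be large enough to contain many fast grains.

Two questions seem natural. The first is whether $t^2\Theta(t)$ is increasing. If it is, $m_p$ orders the curves in Eq.~\eqref{eq:master} at all times. The second is to find the reachable states for drivings that depend on the velocity, such as nonlinear drag or shear. Once those states are known, Eq.~\eqref{eq:free} gives the corresponding Mpemba effect up to constants.

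\appendix

\section{Properties of the cascade function}
\label{app:U}

We first show that the products in Eq.~\eqref{eq:U} form a moment sequence. Products of this kind were studied by Bertoin and Yor~\cite{by}. Let $\Pi=\sum_{n\geq1}\nu^{\circledast n}/n$, where $\circledast$ is multiplicative convolution on $(0,1)$. Then $-\ln\psi(q)=\int x^q\,\Pi(\dd x)$ for $q>p$, and
\begin{equation}
\prod_{j=0}^{k-1}\psi(2+j)=\exp\left[-\int(1-x^k)\frac{x^2\,\Pi(\dd x)}{1-x}\right]=\mathbb E\,R^k .
\end{equation}
Here $R\in[0,1]$ is the product of the points of a Poisson process with intensity $x^2\Pi(\dd x)/(1-x)$. Hence $U(z)=\mathbb E\,e^{-zR}$. In particular, $U$ is positive, convex and strictly decreasing, and $U(z)\geq1-z$.

Equation~\eqref{eq:Uasym} now gives
\begin{equation}\label{eq:Ubounds}
U(z)\asymp(1+z)^{p-2},\qquad |U^{(k)}(z)|\leq\frac{CU(z)}{(1+z)^k}\quad(k\leq3),\qquad -U'(z)\asymp(1+z)^{p-3}.
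\end{equation}
The second bound follows from $R^ke^{-zR/2}\leq C(1+z)^{-k}$ and $U(z/2)\leq CU(z)$. The lower bound on $-U'$ follows from the convexity inequality $-zU'(z)\geq U(z)-U(2z)$ and Eq.~\eqref{eq:Uasym}. Differentiating $u_\tau$, we obtain
\begin{equation}\label{eq:ubounds}
|\nabla^ku_\tau|\leq Cv^{2-k}U(v\tau)\quad(k\leq2),\qquad |\nabla^k(u_\tau-u_0)|\leq C\tau v^{3-k}\quad(k\leq3).
\end{equation}
Thus $\nabla^2u_\tau$ is bounded and $C\tau$-Lipschitz. Since $p>1$, the function $v(1+v\tau)^{p-2}$ increases with $v$, and so
\begin{equation}\label{eq:supgrad}
\sup_{|\bm w|\leq3v}|\nabla u_\tau(\bm w)|\leq Cv\,U(v\tau).
\end{equation}
Equation~\eqref{eq:Ubounds} also gives, uniformly in $v$,
\begin{equation}\label{eq:slow}
1-\frac{Ct}{L}\leq\frac{U(v(L+t))}{U(vL)}\leq1,\qquad\text{and hence}\qquad 1-\frac{Ct}{L}\leq\frac{K(L+t)}{K(L)}\leq1 .
\end{equation}

Finally, $K(\tau)=\mathbb E\,e^{-\tau\ell R}$, where $\ell$ has law $\varpi$ and is independent of $R$. The inequality $K(t+r)\geq K(t)K(r)$ is Chebyshev's inequality for two decreasing functions of $\ell R$. It is strict for $t,r>0$ unless $\ell R$ is constant. The other statements in Eq.~\eqref{eq:Kprop} follow from Eq.~\eqref{eq:Ubounds} and dominated convergence. If $\varpi\neq\delta_0$, then $K(\tau)-K(\infty)$ is at least a positive multiple of $(1+\tau)^{p-2}$. In that case $K$ is not a finite sum of exponentials, so the law of $\ell R$ has infinite support.

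\section{Proof of Lemma~\ref{lem:main}}
\label{app:lemma}

We use the $u_\tau$, with time-dependent $\tau$, as test functions. This is allowed because their second derivatives are bounded and $|\partial_\tau u_\tau|\leq v^3$. With $z=v\tau$, define
\begin{equation}
N_\tau=\tau^2\mean{u_\tau}\asymp\mean{\min\{z^2,z^p\}},\qquad P_\tau=\mean{\min\{z^3,z^p\}}\asymp-\tau^3\mean{\calC u_\tau}.
\end{equation}
Splitting the averages at $z=1$ and using H\"older's inequality, we get $\tau m_1\leq C(N_\tau^{1/2}+N_\tau)$ and $N_\tau\leq C(P_\tau^{2/3}+P_\tau)$. Therefore
\begin{equation}\label{eq:holder}
\tau m_1\leq CN_\tau^{1/2}\quad\text{and}\quad P_\tau\geq cN_\tau^{3/2}\qquad\text{whenever }N_\tau\leq1 .
\end{equation}

\paragraph{The collision term}
For radial $\varphi\in C^1$ with $\varphi(0)=0$, let
\begin{equation}\label{eq:D}
D[\varphi](\bm v,\bm v_*)=B[\varphi](\bm v,\bm v_*)-\calC\varphi(v)-\calC\varphi(v_*).
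\end{equation}
Since $f$ has unit mass, the collision term in Eq.~\eqref{eq:boltzmann} equals $\mean{\calC\varphi}+\frac12\iint D[\varphi]ff_*$. We claim that
\begin{equation}\label{eq:defect}
|D[\varphi]|\leq Cv_*v\,G\qquad\text{for }v_*\leq v,\qquad\text{where }G=\sup_{|\bm w|\leq2v}|\nabla\varphi(\bm w)| .
\end{equation}
Indeed, move the second velocity along the segment from $\bm 0$ to $\bm v_*$. The four velocities in $B[\varphi]$ stay in the ball of radius $2v$, where $|\varphi|\leq2vG$, and each of them moves by at most $v_*$. The factor $|\bm g\cdot\bm n|$ is at most $2v$ and changes by at most $v_*$. Thus $|B[\varphi](\bm v,\bm v_*)-\calC\varphi(v)|\leq Cv_*vG$. In addition, $|\calC\varphi(v_*)|\leq3v_*^2G$. This proves Eq.~\eqref{eq:defect}.

By Eq.~\eqref{eq:supgrad}, $|D[u_\tau]|\leq Cv_*u_\tau(\bm v)$ for $v_*\leq v$. As $D$ is symmetric,
\begin{equation}\label{eq:D1}
\iint|D[u_\tau]|\,ff_*\leq Cm_1\mean{u_\tau}.
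\end{equation}
We also need the one-sided improvement
\begin{equation}\label{eq:D2}
\tau^2\iint D[u_\tau]\,ff_*\leq Cm_1P_\tau .
\end{equation}
On pairs whose larger speed exceeds $1/\tau$, this follows from the pointwise bound just used. On the remaining pairs, write $D[u_\tau]=D[u_0]+D[u_\tau-u_0]$. By Eqs.~\eqref{eq:ubounds} and \eqref{eq:defect}, $\tau^2|D[u_\tau-u_0]|\leq Cv_*(v\tau)^3$ for $v_*\leq v$, which has the required form. The energy loss in a collision gives
\begin{equation}
D[u_0]=-\frac{\psi(2)}{d}\left(|\bm v-\bm v_*|^3-v^3-v_*^3\right).
\end{equation}
Both $f$ and the set of remaining pairs are invariant under $\bm v_*\to-\bm v_*$, and
\[
\tfrac12\left(|\bm v-\bm v_*|^3+|\bm v+\bm v_*|^3\right)\geq(v^2+v_*^2)^{3/2}\geq v^3+v_*^3 .
\]
So the contribution of $D[u_0]$ is non-positive, and Eq.~\eqref{eq:D2} follows.

\paragraph{The noise term}
Let $h_\ell(\bm v)=d\,\ell^{-2}\int[u_\tau(\bm v+\ell\bm\omega)-u_\tau(\bm v)]\,\dd\bm\omega$, so that $h_\ell(\bm0)=U(\ell\tau)$. We claim that $h_\ell$ is Lipschitz with constant $C\tau U(\ell\tau)$.

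If $\ell\tau\leq1$, Taylor's formula expresses $h_\ell$ as an average of second derivatives of $u_\tau$. These are $C\tau$-Lipschitz, and $U(\ell\tau)\geq U(1)$. This case includes $\ell=0$. If $\ell\tau>1$, we use
\[
|\nabla u_\tau(\bm v+\ell\bm\omega)-\nabla u_\tau(\bm v)|\leq C\ell\,U(\ell\tau).
\]
This holds by Eq.~\eqref{eq:supgrad} when $v\leq2\ell$, and by the bound on $\nabla^2u_\tau$ in Eq.~\eqref{eq:ubounds} when $v>2\ell$. It gives $|\nabla h_\ell|\leq CU(\ell\tau)/\ell\leq C\tau U(\ell\tau)$, as claimed. Averaging over $\ell$ and $\bm v$,
\begin{equation}\label{eq:A}
\left|\mean{\calA_ru_\tau}-K_r(\tau)\right|\leq C\tau m_1K_r(\tau).
\end{equation}

\paragraph{Proof of (a)}
Put $L=t-s$ and $J(r)=\Phi(r,t)$, so that $J(t)=T(t)$. If $J(s)=0$, the gas is at rest and undriven, and there is nothing to prove. In $\dot J$, the term $\mean{\calC u_{t-r}}$ cancels against the time derivative of the test function. The term $\chi K_r(t-r)$ cancels against the derivative of $S$. Equations~\eqref{eq:D1} and \eqref{eq:A} leave
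\begin{equation}\label{eq:J}
|\dot J(r)|\leq Cm_1(r)\left[J(r)+L\chi(r)K_r(t-r)\right].
\end{equation}

Take $\eta\leq1/2$, and consider the largest interval $[s,r_0]\subset[s,t]$ on which $J\leq2J(s)$. There $N_L(r)\leq L^2J(r)\leq2L^2J(s)\leq1$, because $u_L\leq u_{t-r}$. By Eq.~\eqref{eq:holder}, $m_1(r)\leq CJ(s)^{1/2}$. Integrating Eq.~\eqref{eq:J} and using $S(s,t)\leq J(s)$, we find
\[
|J(r)-J(s)|\leq CLJ(s)^{3/2}\leq C\eta^{1/2}J(s)\qquad(s\leq r\leq r_0).
\]
For small $\eta$ the right-hand side is at most $J(s)/2$. By continuity $r_0=t$, which proves (a).

\paragraph{Proof of (b)}
If $(t-s)^2\Phi(s,t)\leq\eta$, use (a). Otherwise, note that $(t-r)^2\Phi(r,t)$ is continuous in $r$ and vanishes at $r=t$. It therefore equals $\eta$ for some $r\in(s,t)$. Then (a) gives $T(t)\geq\eta/[2(t-r)^2]\geq\eta/[2(t-s)^2]$.

\paragraph{Proof of (c)}
Put $L=t-s$, and suppose first that $L^2S(s,t)\leq\eta_1$. The constants $\eta_1$ and $\lambda\in(0,1)$ will be chosen below. This time we let the parameter of the test function grow. Set
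\[
\tau(r)=\lambda(r-s),\qquad N(r)=\tau(r)^2\mean{u_{\tau(r)}}_r,\qquad s\leq r\leq r_1\equiv s+\frac{L}{1+\lambda}.
\]
Then $\tau(r_1)=t-r_1$, and $N(s)=0$ whatever the state at time $s$. We have
\begin{equation}
\dot N=\frac{2\lambda N}{\tau}+(1+\lambda)\tau^2\mean{\calC u_\tau}+\frac{\tau^2}{2}\iint D[u_\tau]ff_*+\chi\tau^2\mean{\calA_ru_\tau}.
\end{equation}
By Eq.~\eqref{eq:D2}, the two middle terms together are at most $-(c-C\tau m_1)P_\tau/\tau$. By Eq.~\eqref{eq:Kprop}, $\tau^2K_r(\tau)\leq CL^2K_r(L)\leq CL^2K_r(t-r)$. In view of Eqs.~\eqref{eq:holder} and \eqref{eq:A}, there is $\eta_2\in(0,\eta]$ such that
\begin{equation}\label{eq:Ndot}
\dot N\leq\frac{2\lambda N-cN^{3/2}}{\tau}+CL^2\chi(r)K_r(t-r)\qquad\text{while }N\leq\eta_2 .
\end{equation}
Here $\eta_2$, $c$ and $C$ do not depend on $\lambda$ or $\eta_1$.

The first term in Eq.~\eqref{eq:Ndot} is negative when $N>(2\lambda/c)^2$, and the second has integral at most $C\eta_1$. Hence $N\leq(2\lambda/c)^2+C\eta_1$ for as long as $N\leq\eta_2$. Choose $\lambda$ and $\eta_1\leq\eta/2$ so that this bound is at most $\eta_2/2$. By continuity it then holds up to $r_1$, and
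\[
(t-r_1)^2\Phi(r_1,t)\leq N(r_1)+\eta_1\leq\eta .
\]
Part (a) gives $T(t)\leq2\eta(t-r_1)^{-2}\leq CL^{-2}$.

If $L^2S(s,t)>\eta_1$, choose $s'\in(s,t)$ with $(t-s')^2S(s',t)=\eta_1$. The case just treated gives $T(t)\leq C(t-s')^{-2}=CS(s',t)/\eta_1\leq CS(s,t)/\eta_1$. This completes the proof of the lemma.

\section{Proof of Theorem~\ref{th:master}}
\label{app:master}

Multiplying all velocities by $\lambda$ turns a free cooling curve $T(t)$ into $\lambda^2T(\lambda t)$. We may therefore take $\mu=1$. An isotropic VDF is determined by the law $F$ of the speed restricted to $(0,\infty)$. For signed measures on $(0,\infty)$ we use the norm
\[
\|H\|=\int w\,\dd|H|,\qquad w(v)=v+v^p .
\]

\paragraph{Step 1: the cascade is bounded in this norm}
Speeds only decrease in the cascade, so $\calC$ acts boundedly on bounded functions on each interval $(0,V]$. This defines a positive semigroup $e^{t\calC}$. Let $W_t$ be its adjoint on measures. The function $\tilde w=v^p+\min\{v,1\}$ is comparable to $w$. Since $\psi(p)=0$ and $\nu$ has mass $2$, we have $\calC\tilde w\leq v\min\{v,1\}\leq\tilde w$. Hence $e^{t\calC}\tilde w\leq e^t\tilde w$, and
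\begin{equation}\label{eq:W}
\|W_tH\|\leq Ce^t\|H\| .
\end{equation}

\paragraph{Step 2: the remainder is a bounded bilinear map}
Let $\calD(v,v_*)$ be the signed measure on $(0,\infty)$ whose integral against $\varphi$ is the average of $D[\varphi]$ over the relative direction of $\bm v$ and $\bm v_*$. We claim that
\begin{equation}\label{eq:bilinear}
\|\calD(v,v_*)\|\leq Cw(v)w(v_*).
\end{equation}
Let $v_*\leq v$. For $d=3$, the collision has total rate $|\bm g|$ and outcome
\[
\bm v'=\bm v-\tfrac\beta2\bm g+\tfrac\beta2|\bm g|\bm e,\qquad \bm v_*'=\bm v_*+\tfrac\beta2\bm g-\tfrac\beta2|\bm g|\bm e ,
\]
with $\bm e$ uniform on the unit sphere. Each outgoing squared speed is thus uniformly distributed on an interval. For $\bm v_*=\bm0$ the two intervals have lengths $\beta(2-\beta)v^2$ and $\beta^2v^2$, both at least $v^2/4$. For general $\bm v_*$, their endpoints are displaced by at most $Cvv_*$. The laws of the outgoing speeds therefore change by at most $Cv_*/v$ in total variation, and they are supported in $[0,2v]$.

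Since $\bigl||\bm g|-v\bigr|\leq v_*$, the gain terms of $B[\varphi](\bm v,\bm v_*)-\calC\varphi(v)$ contribute at most $Cv_*w(v)$ to the norm. So does the loss term at $v$. The loss term at $v_*$ and the term $\calC\varphi(v_*)$ contribute at most $Cvw(v_*)$. As $v\leq w(v)$, Eq.~\eqref{eq:bilinear} follows.

For $\chi=0$, the time-integrated Eq.~\eqref{eq:boltzmann} is an identity between measures with finite third moment. It thus extends to Borel test functions of at most cubic growth. Testing it at time $s$ with $e^{(t-s)\calC}\varphi$, where $|\varphi|\leq w$, gives
\begin{equation}\label{eq:duhamel}
F(t)=W_tF(0)+\frac12\int_0^tW_{t-s}\left[\iint\calD(v,v_*)\,F(s,\dd v)F(s,\dd v_*)\right]\dd s .
\end{equation}

\paragraph{Step 3: the cascade forgets the initial speed}
Fix $t>0$. We show that $v^{-p}W_t\delta_v$ converges in norm as $v\to\infty$. Because $\psi(p)=0$, the measure $z^pv^{-p}(W_t\delta_v)(\dd z)$ is the law of a Markov process $Z_t$ started at $v$. This process jumps at rate $Z$ from $Z$ to $xZ$, where $x$ has law $x^p\nu(\dd x)$. For $d=3$ that law has the density
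\[
b(x)=2x^{p+1}\left[\frac{\bm1_{(1-\beta,1)}(x)}{\beta(2-\beta)}+\frac{\bm1_{(0,\beta)}(x)}{\beta^2}\right],
\]
which is bounded and of bounded variation.

Theorem~4 of Ref.~\cite{bg} states that, for the process started at $1$, the law of $\tau Z_\tau$ converges weakly to a probability measure as $\tau\to\infty$. By scaling, the law of $Z_t$ for the process started at $v$ converges weakly as $v\to\infty$. Decomposing according to the last jump, this law is the sum of the atom $e^{-vt}\delta_v$ and the density
\[
z\mapsto\int_0^te^{-z(t-s)}\,\mathbb E\,b(z/Z_s)\,\dd s .
\]
These densities are bounded, and have bounded variation, uniformly in $v$. Helly's selection theorem and the weak convergence imply that they converge in $L^1(0,\infty)$. The weight relevant to our norm is $w(z)/z^p=1+z^{1-p}$. It is integrable near $0$ because $p<2$, so the bounded densities also converge with this weight. The atom tends to zero in norm. This proves the claim.

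\paragraph{Step 4: convergence of the solutions}
Let $F_j$ be the given sequence. By Eq.~\eqref{eq:escape} and H\"older's inequality, $\|F_j(0)\|$ is bounded, and the part of $F_j(0)$ with $v\leq V$ tends to zero in norm. Step~3 and Eq.~\eqref{eq:W} then show that $W_tF_j(0)$ converges for every $t>0$.

Equations~\eqref{eq:W}--\eqref{eq:duhamel} bound $\|F_j(t)\|$ on a short interval $[0,t_0]$, uniformly in $j$. For $t\geq t_0$, a uniform bound follows from $T(t)\leq Ct^{-2}$. On any bounded time interval we therefore have
\[
\|F_j(t)-F_k(t)\|\leq\|W_t[F_j(0)-F_k(0)]\|+C'\int_0^t\|F_j(s)-F_k(s)\|\,\dd s ,
\]
with $C'$ independent of $j$ and $k$. The first term on the right is uniformly bounded and tends to zero for each $t>0$. By Gronwall's inequality and dominated convergence, $F_j(t)$ is a Cauchy sequence for each $t>0$. Interlacing two admissible sequences shows that the limit does not depend on the sequence.

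\paragraph{Step 5: convergence of the temperature}
Equation~\eqref{eq:defect} with $\varphi=v^3$, together with $m_4\geq m_3^2/m_2$, gives
\[
\dot m_3\leq-\psi(3)\frac{m_3^2}{m_2}+Cm_1m_3 .
\]
Since $m_1^2\leq m_2\leq Ct^{-2}$, this bounds $m_3$ on compact subsets of $t>0$, independently of the initial state. For every $V$,
\[
3|T_j(t)-T_k(t)|\leq V\|F_j(t)-F_k(t)\|+\frac{2}{V}\sup_j m_3(t),
\]
so $T_j(t)$ converges to a limit $\Theta(t)$. As $|\dot T_j|\leq Cm_3$, the convergence is locally uniform, and $\Theta$ is continuous and non-increasing. Finally, Eqs.~\eqref{eq:Uasym} and \eqref{eq:escape} give $\mean{u_t}_0\to c_*t^{p-2}/3$. The two estimates on $\Theta$ follow from Eqs.~\eqref{eq:free} and \eqref{eq:sharp}.

\section{Existence of solutions}
\label{app:existence}

We recall the standard truncation argument. Replace $|\bm g\cdot\bm n|$ by $\min\{|\bm g\cdot\bm n|,k\}$ in the collision rate. The collision operator is then a bounded bilinear map on measures with weight $1+v^4$. The noise propagator is convolution with an infinitely divisible law that has a finite fourth moment. Picard iteration gives a probability solution, which is even, or isotropic, if the initial VDF is.

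Collisions do not increase the energy, so $\dot m_2\leq d\,\chi$ and $v'^4+v_*'^4-v^4-v_*^4\leq2v^2v_*^2$. Uniformly in $k$, it follows that
\[
\dot m_4\leq Cm_2m_3+C\chi\left(m_2+\int\ell^2\varpi_t(\dd\ell)\right),\qquad m_3\leq(m_2m_4)^{1/2}.
\]
Thus $m_4$ is locally bounded, uniformly in $k$, and the truncated solutions are global, tight and weakly equicontinuous. A subsequence converges as $k\to\infty$. The integrands in Eq.~\eqref{eq:boltzmann} are continuous in the velocities and grow at most cubically, so the limit is a solution.

\end{document}
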